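# Interventions Are Environments: A Short Proof That Graph Surgery Generalizes Graph Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors meant to survive dataset shift can be built from invariant conditional distributions (graph pruning) or from interventional distributions (graph surgery). Subbaswamy, Schulam and Saria (2019) proved that surgery applies to strictly more problems than pruning, using a case analysis of paths and two rules of the $do$-calculus. We replace that argument with one substitution. Holding the unstable variables constant is one of the permitted environments, so a conditional distribution shared by all environments is already an interventional distribution. As in the original, the last step uses the completeness of conditional identification. An appendix proves the required instance of that fact directly.

## 1 INTRODUCTION

A model trained at one site is often used at others, where some of the mechanisms behind the data are different. Suppose we want to predict kidney injury $T$ in patients who receive a drug. The dose $M$ determines the blood concentration $B$, and injury depends on $B$ and on the patient's frailty $F$. The physiology is the same everywhere, but each hospital has its own rule for adjusting the dose to frailty.

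*Graph pruning* looks for features $\mathbf Z$ such that $P(T\mid \mathbf Z)$ is the same in every hospital. If frailty is recorded, $\{B,F\}$ will do. If it is not, no set will do. *Graph surgery* instead predicts from a distribution such as $P(T\mid B,do(M))$, in which the dosing rule plays no part. This distribution can be computed from training data even when frailty is unrecorded.

Could pruning ever succeed where surgery fails? Consider a hospital that gives every patient the dose $m$. A relationship that holds in all hospitals holds in this one, and the data of this hospital follow the distribution under $do(m)$. So the pruning predictor is itself a surgery predictor. The same reasoning works in any graph.

**Contributions:** We give a short proof of the main result of Subbaswamy, Schulam and Saria (2019), henceforth SSS: surgery strictly generalizes pruning. This is the result announced in their abstract, and it consists of their Lemmas 1–2 and Corollaries 1–2. We allow hidden variables and any set of unstable mechanisms, and we assume none of their results. We do not treat their separate statements on minimax risk.

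## 2 RELATED WORK

Selection diagrams are due to Pearl and Bareinboim (2011). Peters et al. (2016), Rojas-Carulla et al. (2018) and Magliacane et al. (2018) developed prediction from invariant conditionals.

The closest work is the proof in Appendix B.2 of SSS, which we compare with ours in Section 4.2. Subbaswamy and Saria (2020) obtain an analogue for partial ancestral graphs by building the invariance criterion of Zhang (2008, Theorem 30) into their algorithm. Subbaswamy, Chen and Saria (2022) place the inclusion in a hierarchy of stable distributions. Both papers define stability as equality across environments, as we do.

The idea of treating an intervention as one regime among others is old. It underlies the policy variables of Spirtes et al. (2000), Pearl's (1995) derivation of the $do$-calculus, and Dawid's (2002) regime indicators. Kühne et al. (2026) likewise count constant assignments among their environments. Our contribution is to apply this idea directly to the hypothesis of SSS, which makes their graphical argument unnecessary.

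Our example for strictness is Pearl's front-door graph, which SSS also discuss. Appendix B.2 uses Darwiche's (2009) test for $d$-separation. It also uses a connected component of the kind used for conditional queries by Tian (2004) and Correa and Bareinboim (2019, 2020).

## 3 METHODS

Section 3.1 recalls the setting. Section 3.2 proves the inclusion, and Section 3.3 proves that it is strict.

### 3.1 Preliminaries

**Notation:** A *selection diagram* $\mathcal G$ is an acyclic directed mixed graph (ADMG) on observed variables $\mathbf O$, together with selection variables $\mathbf S$. Each selection variable has a single edge, which points to an observed variable. The variables in $\mathbf M=ch(\mathbf S)$ are *mutable*, and $T\in\mathbf O$ is the target. Like SSS, we write distributions with sums. Appendix B.1 supplies the details for continuous variables.

**Environments and Interventions:** A *model* of $\mathcal G$ consists of a DAG on $\mathbf O$ and hidden variables $\mathbf U$, whose latent projection is the part of $\mathcal G$ on $\mathbf O$, and a mechanism for each variable. Its observed distribution is

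$$P(\mathbf o)=\sum_{\mathbf u}\ \prod_{V\in\mathbf O\cup\mathbf U}P(v\mid pa(v)).\tag{1}$$

An *environment* $e$ replaces the factors of the mutable variables by arbitrary mechanisms, giving a distribution $P^e$. The training distribution $P$ is one of these. The *interventional distribution* $P_{\mathbf x}$ is obtained by deleting the factors of $\mathbf X$ from (1) and setting $\mathbf X=\mathbf x$ in the others.

**Definition 1 (Stable set).** A set $\mathbf Z\subseteq\mathbf O\setminus\{T\}$ is *stable in a model* if there is a single conditional distribution $k(t\mid\mathbf z)$ such that

$$P^e(t,\mathbf z)=k(t\mid\mathbf z)\,P^e(\mathbf z)\qquad\text{for every environment }e.\tag{2}$$

It is *stable for $\mathcal G$* if it is stable in every model of $\mathcal G$. In that case $k=P(T\mid\mathbf Z)$ is a *pruning estimator*.

Equation (2) is the hypothesis $P(T\mid\mathbf Z)=P(T\mid\mathbf Z,\mathbf S)$ of SSS with the denominators cleared. Section 4.1 checks that it agrees with the $d$-separation condition used in their proof.

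**Identification:** A query $P_{\mathbf X}(T\mid\mathbf W)$ is *identifiable* if any two models of $\mathcal G$ with the same positive $P(\mathbf O)$ agree on it. The procedure IDC, recalled in Appendix A, is the routine UQ of SSS followed by ID and normalization. It is sound and complete (Shpitser and Pearl, 2006, Theorems 7 and 8): any expression in $P(\mathbf O)$ that it returns equals the query, and it returns one whenever the query is identifiable.

**The Surgery Algorithm:** Algorithm 2 of SSS builds a list of candidates. When $T\notin\mathbf M$, it runs IDC on $P_{\mathbf M}(T\mid\mathbf W)$ for every $\mathbf W\subseteq\mathbf O\setminus(\mathbf M\cup\{T\})$ and lists each success. It obtains further candidates from queries that also intervene on $T$. It returns the candidate with the least validation loss, and fails only if the list is empty.

Every candidate is a normalization of some $P_{\mathbf X}(\mathbf Y)$ with $\mathbf X\supseteq\mathbf M$. Such a distribution contains no mutable factor. Hence whatever the algorithm returns is stable, that is, the same in every environment.

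### 3.2 Pruning Is a Case of Surgery

**Lemma 1.** *Let $T\notin\mathbf M$, let $\mathbf Z$ be stable in a model, and put $\mathbf W=\mathbf Z\setminus\mathbf M$. Then $P(T\mid\mathbf Z)=P_{\mathbf M}(T\mid\mathbf W)$ in that model.*

*Proof.* Fix $\mathbf m$ and $\mathbf w$, and let $\mathbf z$ be the value of $\mathbf Z$ that they determine. Let $e$ be the environment in which each mutable mechanism ignores its inputs and outputs its coordinate of $\mathbf m$. By (1), $P^e(t,\mathbf z)=P_{\mathbf m}(t,\mathbf w)$. So (2) reads

$$P_{\mathbf m}(t,\mathbf w)=k(t\mid\mathbf z)\,P_{\mathbf m}(\mathbf w).\tag{3}$$

Thus $k$ is both $P(T\mid\mathbf Z)$ and $P_{\mathbf M}(T\mid\mathbf W)$. ∎

**Corollary 1.** *If $\mathbf Z$ is stable for $\mathcal G$, then $P(T\mid\mathbf Z)$ is on the surgery algorithm's list of candidates.*

*Proof.* First, $T\notin\mathbf M$. Indeed, when all mechanisms ignore their inputs, $P(T\mid\mathbf Z)$ is just the mechanism of $T$, and an environment could change it if $T$ were mutable. Lemma 1 now gives $P_{\mathbf M}(T\mid\mathbf Z\setminus\mathbf M)=P(T\mid\mathbf Z)$ in every model. The query is therefore identifiable, and IDC succeeds on it. ∎

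### 3.3 Strictness

**Lemma 2.** *In the diagram*

$$S\to M\to B\to T,\qquad M\leftrightarrow T,$$

*no set is stable, not even the empty set, and the surgery algorithm does not fail.*

*Proof.* Let the hidden common cause $F$ of $M$ and $T$ be a fair bit, and let $B=M$ and $T=BF$. The environments $M\equiv0$ and $M\equiv1$ give $T=1$ probability $0$ and $1/2$, so the empty set is not stable. For any nonempty $\mathbf Z\subseteq\{M,B\}$, the environments $M\equiv1$ and $M=F$ give $P^e(T=1\mid\mathbf Z=\mathbf 1)$ the values $1/2$ and $1$, so $\mathbf Z$ is not stable. These discrepancies persist if a little noise is added to make all mechanisms positive.

IDC can fail only if some vertex is joined to one of its children by a bidirected path (Appendix A). This diagram has no such vertex, so the list of candidates is nonempty. ∎

Together these give the theorem.

**Theorem 1.** *For every selection diagram and target, each pruning estimator $P(T\mid\mathbf Z)$ equals the surgery candidate $P_{\mathbf M}(T\mid\mathbf Z\setminus\mathbf M)$. The problems on which the surgery algorithm returns a stable estimator strictly include those that have a pruning estimator.*

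## 4 CONNECTIONS WITH EXISTING APPROACHES

The proof of Theorem 1 is complete. We now check that it covers the graphical reading of the hypothesis, and then compare it with the original proof.

### 4.1 Relationship with $d$-Separation

We use two standard facts about DAGs. A $d$-separation implies the corresponding conditional independence in every distribution that factorizes over the graph (Lauritzen et al., 1990). If the separation fails, some discrete factorizing distribution violates the independence (Meek, 1995). Both facts apply to $\mathcal G$, because latent projection preserves $d$-separation among the retained vertices.

**Proposition 1.** *$\mathbf Z$ is stable for $\mathcal G$ if and only if it $d$-separates $T$ from $\mathbf S$.*

*Proof.* Assume the separation and fix a model. Let $e_0$ be an environment with strictly positive mutable mechanisms, and put $k=P^{e_0}(T\mid\mathbf Z)$. Given $e$, make the selection variables independent fair coins, each choosing between its child's mechanisms in $e_0$ and $e$. Then $T$ is independent of $\mathbf S$ given $\mathbf Z$, so $P^{e_0}$ and $P^e$ share a conditional distribution of $T$ given $\mathbf Z$. Every $P^{e_0}$-null set is $P^e$-null, so (2) holds with this $k$.

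If the separation fails, take a factorizing distribution in which $T$ depends on $\mathbf S$ given $\mathbf Z$. The values of $\mathbf S$ index environments of one model, and these violate (2). ∎

### 4.2 Relationship with the Original Proof

SSS first pass from stability to $d$-separation. They divide $\mathbf M$ into three classes, according to whether a variable is conditioned on, is an ancestor of a conditioned variable in a mutilated graph, or is neither. They rule out active paths for each class, obtaining two separation statements in two mutilated graphs. Rules 2 and 3 of the $do$-calculus then yield the identity of Lemma 1.

The substitution (3) replaces all of these steps. It also proves the identity under a weaker hypothesis: $\mathbf Z$ need only be stable in the model at hand, even if the graph does not show this.

The two proofs share their last step, from an identifiable query to a successful call of the algorithm. SSS leave the appeal to completeness implicit there. Appendix B.2 shows that the appeal can be dropped, by following the call directly.

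## 5 CONCLUSION

Surgery contains pruning because constant mechanisms are among the shifts that a stable predictor must withstand. Evaluating the definition of stability at such a shift gives the interventional identity, and the identity gives identifiability. The front-door graph shows that the containment is strict.

# Appendix

## A The IDC Algorithm

We write $\mathcal G_{\mathbf R}$ for the subgraph induced on $\mathbf R$. A *c-component* is a connected component under the bidirected edges alone. The graph $\mathcal G_{\overline{\mathbf X},\underline W}$ omits all edges with an arrowhead in $\mathbf X$ and all directed edges out of $W$. Each vertex counts as its own ancestor.

The following steps decide whether IDC succeeds on $P_{\mathbf X}(T\mid\mathbf W)$. The form of ID is the one used by SSS, which comes from Tian and Pearl (2002) and Jaber et al. (2018).

1. **UQ.** While some $W\in\mathbf W$ is $d$-separated from $T$ by $\mathbf X\cup(\mathbf W\setminus\{W\})$ in $\mathcal G_{\overline{\mathbf X},\underline W}$, move $W$ from $\mathbf W$ to $\mathbf X$. Then put $\mathbf Y=\{T\}\cup\mathbf W$.
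2. **ID.** Let $\mathbf D$ be the set of ancestors of $\mathbf Y$ in $\mathcal G_{\mathbf O\setminus\mathbf X}$. For each c-component $\mathbf C$ of $\mathcal G_{\mathbf D}$, start from $\mathbf R=\mathbf O$. While $\mathbf R\ne\mathbf C$, remove a vertex of $\mathbf R\setminus\mathbf C$ that has no child in its own c-component of $\mathcal G_{\mathbf R}$. Fail if there is no such vertex.

If no failure occurs, the removals produce an expression for $P_{\mathbf X}(\mathbf Y)$, which is then normalized over $T$.

## B Proofs

### B.1 Continuous Variables

Suppose that all mechanisms must have densities with respect to fixed $\sigma$-finite measures, and read (2) and (3) almost everywhere. Constant mechanisms may then be unavailable. We prove Lemma 1 in this setting by confining $\mathbf M$ to a box instead of a point.

*Proof.* Fix a strictly positive probability density $r_V$ for each $V\in\mathbf M$, and let $r$ be their product. Given a measurable box $I=\prod_V I_V$ of positive $r$-mass, take the environment that draws each $V\in\mathbf M$ independently from $r_V$ conditioned on $I_V$. In this environment, the density of $(\mathbf M,T,\mathbf W)$ is proportional to $1_I(\mathbf m)\,r(\mathbf m)\,P_{\mathbf m}(t,\mathbf w)$. Integrating (2) therefore gives, for every measurable set $E$ of values $(t,\mathbf w)$,

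$$\int_{I\times E} r(\mathbf m)\,P_{\mathbf m}(t,\mathbf w)=\int_{I\times E} r(\mathbf m)\,k(t\mid\mathbf z)\,P_{\mathbf m}(\mathbf w).$$

The same equality is trivial for boxes of mass zero. Both integrands are probability densities, and the sets $I\times E$ form a $\pi$-system generating the product $\sigma$-algebra. So the integrands agree almost everywhere, and dividing by $r$ gives (3). ∎

If only strictly positive mechanisms are admitted, replace each $1_{I_V}$ by $1_{I_V}+\varepsilon$ and let $\varepsilon\downarrow0$. Bounded convergence gives the same displayed equality.

### B.2 Success of the Call Without Completeness

This section is optional. It replaces the citation of completeness in Corollary 1, starting from the graphical form of stability in Proposition 1.

Paths may traverse edges in either direction. A path is *open* given $\mathbf L$ if its colliders lie in $an(\mathbf L)$ and its non-colliders lie outside $\mathbf L$. Two vertices are $d$-separated if no open path joins them. We first prove Darwiche's (2009) test for ADMGs.

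**Lemma 3.** *Let $a,b\notin\mathbf L$ be distinct vertices of an ADMG $\mathcal H$. Form $\mathcal H^*$ by restricting to $an(\{a,b\}\cup\mathbf L)$ and deleting the directed edges out of $\mathbf L$. Then $a$ and $b$ are joined by a path in $\mathcal H$ that is open given $\mathbf L$ if and only if they are joined by a path in $\mathcal H^*$.*

*Proof.* Every vertex on an open path is an ancestor of an endpoint or of a collider. The tail of each directed edge on it is an endpoint or a non-collider. So the path lies in $\mathcal H^*$.

Conversely, take a path $\pi$ from $a$ to $b$ in $\mathcal H^*$ with the fewest colliders. Its non-colliders are tails of edges, so they lie outside $\mathbf L$. Suppose that a collider $c$ is not in $an(\mathbf L)$. Then $\mathcal H^*$ contains a directed path $\rho$ from $c$ to an endpoint, say $a$. Let $d$ be the last vertex of $\pi$ that lies on $\rho$. Follow $\rho$ backwards from $a$ to $d$, and then follow $\pi$ to $b$. This path has fewer colliders, a contradiction. ∎

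**Proposition 2.** *If $\mathbf Z$ $d$-separates $T$ from $\mathbf S$, then $T\notin\mathbf M$ and IDC succeeds on $P_{\mathbf M}(T\mid\mathbf Z\setminus\mathbf M)$.*

*Proof.* Let $\mathbf A$ be the set of observed ancestors of $\{T\}\cup\mathbf Z$. Let $\mathcal G^*$ be $\mathcal G_{\mathbf A}$ without the directed edges out of $\mathbf Z$, and let $\mathbf K$ be the connected component of $T$ in $\mathcal G^*$. It has three properties.

- **(i)** $\mathbf K\cap\mathbf M=\emptyset$. Otherwise Lemma 3 gives an open path from $T$ to a selection variable. In particular, $T\notin\mathbf M$.
- **(ii)** Every vertex of $\mathbf K$ has a directed path in $\mathcal G^*$, and hence within $\mathbf K$, to $\{T\}\cup\mathbf Z$. To find one, take such a path in $\mathcal G$ and stop at its first visit to that set.
- **(iii)** Every observed parent of $\mathbf K$ outside $\mathbf K$ lies in $\mathbf Z$, and no bidirected edge joins $\mathbf K$ to $\mathbf A\setminus\mathbf K$. This holds because $\mathbf K$ is a component of $\mathcal G^*$.

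*UQ moves exactly the variables outside $\mathbf K$.* Throughout the loop, $\mathbf M\subseteq\mathbf X$ and $\mathbf X\cup\mathbf W=\mathbf M\cup\mathbf Z$. Suppose that $\mathbf X\cap\mathbf K=\emptyset$, as holds initially by (i). Apply Lemma 3 to the test of a variable $W$, with $\mathcal H=\mathcal G_{\overline{\mathbf X},\underline W}$.

In $\mathcal H^*$, the vertices of $\mathbf X$ are isolated, all other vertices lie in $\mathbf A$, and no directed edge leaves $\mathbf Z$. So every edge of $\mathcal H^*$ is an edge of $\mathcal G^*$. Conversely, the edges of $\mathcal G^*$ within $\mathbf K$ neither touch $\mathbf X$ nor are directed out of $\mathbf Z$. By (ii), they and their endpoints all survive in $\mathcal H^*$. The component of $T$ in $\mathcal H^*$ is therefore $\mathbf K$, and $W$ passes the test exactly when $W\notin\mathbf K$. By induction, UQ ends with

$$\mathbf X=(\mathbf M\cup\mathbf Z)\setminus\mathbf K,\qquad \mathbf Y=(\{T\}\cup\mathbf Z)\cap\mathbf K.$$

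*ID can always remove a vertex.* By (ii) and (iii), $\mathbf D=\mathbf K$. By (iii), each c-component $\mathbf C$ of $\mathcal G_{\mathbf K}$ is also a c-component of $\mathcal G_{\mathbf A}$. Let $\mathbf R\supsetneq\mathbf C$.

If $\mathbf R\not\subseteq\mathbf A$, take a topologically last vertex of $\mathbf R\setminus\mathbf A$. It has no child in $\mathbf R$, because $\mathbf A$ contains its observed ancestors. If $\mathbf R\subseteq\mathbf A$, take a topologically last vertex of $\mathbf R\setminus\mathbf C$. Its children in $\mathbf R$ all lie in $\mathbf C$, which is a c-component of $\mathcal G_{\mathbf R}$ other than its own. In either case the vertex can be removed, so ID does not fail. ∎
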